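\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\mbox{\scriptsize\textcircled{$\dagger$}}}
\newcommand{\rg}{\mathscr{R}}
\newcommand{\nl}{\mathscr{N}}
\newcommand{\DR}{\mathbb{DR}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Existence Criterion for the\\
Dual Core-EP Generalized Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sitha, Sahoo and Thome characterized the square real dual matrices that have a
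dual core-EP generalized inverse (DCEPGI). We give a short, self-contained proof
of their theorem, with one misprinted summation corrected. Let
$\wh A=A+\epsilon B$, let $m$ be the index of $A$, and let the columns of $V$ be
an orthonormal basis of the range of $A^m$. When the criterion holds, the DCEPGI
is $\wh F(\wh F^T\wh A\wh F)^{-1}\wh F^T$ with $\wh F=\wh A^mV$, and this is
verified without computing its infinitesimal part. The argument works for every
exponent $k\ge m$. As consequences, we recover the dual core-EP decomposition
and, when the DCEPGI exists, its canonical and compact formulas.
\end{abstract}

\section{Introduction}

A real dual matrix has the form $\wh A=A+\epsilon B$, where $A$ and $B$ are real
matrices and the dual unit $\epsilon\neq0$ commutes with real numbers and
satisfies $\epsilon^2=0$. Such matrices and their generalized inverses are used
in kinematics. Since the dual numbers do not form a field, the first question
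about a dual generalized inverse is whether it exists.

\citet{UPF} showed that the dual Moore--Penrose inverse can fail to exist, and
\citet{Wang21} gave criteria for its existence. \citet{WG} treated the dual core
inverse and \citet{ZZ} the dual Drazin inverse. Full-rank factorizations of dual
matrices were studied by \citet{WCL}, and the dual core-nilpotent decomposition
by \citet{WJLW}. \citet{SST} carried over to dual matrices the core-EP inverse
of \citet{PM} and the core-EP decomposition of \citet{Wang16}. Write
$m=\Ind(A)$ and $\wh A^m=A^m+\epsilon S$. Their main result
\citep[Theorem~3.3]{SST} says that the dual core-EP generalized inverse (DCEPGI)
of a square dual matrix $\wh A$ exists if and only if
\begin{equation}\label{crit}
\bigl(I-A^m(A^m)^{\ep}\bigr)\,S\,\bigl(I-(A^m)^{\ep}A^m\bigr)=O,
\end{equation}
and that \eqref{crit} is equivalent to an identity between blocks of $A$ and
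$B$. Their proof splits the defining equations into real systems, expands all
four blocks of $S$, and checks a candidate built from sums of matrix products by
block multiplication.

The criterion can also be reached through ring theory. \citet{GC} reduced
core-EP invertibility in a ring with involution to core invertibility of a
power. \citet[Theorem~3.1]{LCX}, extending work of \citet{HP}, decided when core
invertibility survives the addition of an element of the Jacobson radical. For
$A^m+\epsilon S$ their condition is \eqref{crit}. More recently,
\citet[Theorem~3.2]{ZT} proved a perturbation theorem of this kind for
$(b,c)$-inverses. Their Propositions~4.1 and~4.5 apply it to dual matrices and
include a full-rank formula for the inverse along a dual matrix. These are the
closest results to our approach that we know.

We show that no perturbation theorem is needed. It suffices to apply $\wh A^m$
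to a basis $V$ of the range of the real matrix $A^m$. Under \eqref{crit}, the
columns of $\wh F=\wh A^mV$ generate the range of $\wh A^m$. That range is
invariant under $\wh A$, and the three defining equations follow at once. The
contributions of the paper are the following.
\begin{itemize}
\item We prove the full existence theorem from the definitions, for every
exponent $k\ge m$. The case $k=m$ is the theorem of \citet{SST}, with a misprint
in the block condition corrected (see Example~\ref{ex}).
\item We deduce the existence and uniqueness of the dual core-EP decomposition
of any square real dual matrix. We also give a unitary triangular form free of
the side conditions in \citet[Theorem~4.1]{SST}.
\item When the DCEPGI exists, we read off its canonical and compact formulas
from the same matrix $\wh F$.
\end{itemize}

What we offer as new is the direct argument; several of its ingredients are
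known. Expressions of the form $F(HAF)^{-1}H$ are classical for outer inverses
\citep{BG}, and related formulas for the core-EP inverse are given by \citet{PM}
and \citet{GC2}. Our necessity argument is a dual-number version of the
regularity argument for radical perturbations \citep{HP,LCX}. Uniqueness and
identity \eqref{iter} below are known in rings \citep{GC}. The construction of
the decomposition from the inverse follows \citet{Wang16} and \citet{GCK}.

Section~2 fixes the notation. Section~3 contains the proof of the main theorem.
The decomposition is derived in Section~4 and the compact formula in Section~5.
Section~6 concludes the paper.

\section{Preliminary results}

Let $\DR^{p\times q}$ be the set of real dual $p\times q$ matrices. The standard
part of $\wh M=M+\epsilon M_0$ is $M$, and $\wh M^T=M^T+\epsilon M_0^T$. We
write $\rg(\cdot)$ and $\nl(\cdot)$ for range and null space. The index
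$\Ind(A)$ of a real square matrix is the least $m\ge0$ with
$\rank(A^{m+1})=\rank(A^m)$. An inner inverse of $\wh M$ is a dual matrix
$\wh H$ with $\wh M\wh H\wh M=\wh M$. Empty blocks are allowed, and empty sums
are zero.

A square dual matrix $M+\epsilon M_0$ is invertible exactly when $M$ is, the
inverse being $M^{-1}-\epsilon M^{-1}M_0M^{-1}$. In particular, if a product of
two square dual matrices is invertible, then so are both factors.

Throughout, $\wh A=A+\epsilon B\in\DR^{n\times n}$, $m=\Ind(A)$,
$r=\rank(A^m)$, and $k\ge m$ is an integer. We write
\[
\wh A^k=A^k+\epsilon S_k,\qquad S_k=\sum_{i=1}^kA^{k-i}BA^{i-1},
\]
and consider the system
\begin{equation}\label{sys}
(\wh A\wh X)^T=\wh A\wh X,\qquad \wh A\wh X^2=\wh X,\qquad
\wh X\wh A^{k+1}=\wh A^k.
\end{equation}
Repeated use of the second equation shows that every solution satisfies
\begin{equation}\label{iter}
\wh X=\wh A^k\wh X^{k+1}.
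\end{equation}

\begin{definition}[\citealp{SST}]
A solution of \eqref{sys} with $k=m$ is called the DCEPGI of $\wh A$ and is
written $\wh A^{\ep}$. For real matrices, the same equations define the core-EP
inverse.
\end{definition}

\begin{lemma}[\citealp{Wang16}]
There is a real orthogonal matrix $U=[\,V\ \ W\,]$, where $V$ has $r$ columns,
such that
\begin{equation}\label{form}
U^TAU=\begin{bmatrix}T_1&T_2\\O&N\end{bmatrix},\qquad
T_1\in\mathbb R^{r\times r}\text{ is nonsingular},\qquad N^m=O.
\end{equation}
\end{lemma}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of $\rg(A^m)$, and complete $V$
to $U$. Since $A$ maps $\rg(A^m)$ onto itself, $AV=VT_1$ with $T_1$ nonsingular.
Finally, $N^m=W^TA^mW=O$.
\end{proof}

Fix any representation \eqref{form}, and put
\[
U^TBU=\begin{bmatrix}B_1&B_2\\B_3&B_4\end{bmatrix},\qquad
\wt T_j=\sum_{l=0}^{j-1}T_1^lT_2N^{j-1-l},\qquad
Y=W-VT_1^{-k}\wt T_k .
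\]
Taking powers in \eqref{form} gives
\begin{equation}\label{pow}
A^jV=VT_1^j,\qquad A^jW=V\wt T_j+WN^j,\qquad W^TA^j=N^jW^T.
\end{equation}
Hence
\begin{equation}\label{kill}
W^TA^k=O,\qquad A^kY=O.
\end{equation}
The matrix $[\,V\ \ Y\,]$ is nonsingular, because it arises from $U$ by column
operations. Moreover $(A^k)^{\ep}=VT_1^{-k}V^T$. Indeed, $A^k$ has index at most
one, and $Z=VT_1^{-k}V^T$ satisfies $A^kZ=VV^T$, $A^kZ^2=Z$ and
$ZA^{2k}=ZA^kVV^TA^k=A^k$.

\section{Dual core-EP generalized inverses}

In this section we prove the uniqueness and existence theorems. The two real
conditions of \citet{SST} both express the vanishing of the single matrix
\[
\Delta_k=W^TS_kY.
\]

\begin{lemma}\label{dict}
For every $k\ge m$,
\begin{gather*}
\Delta_k=\sum_{i=1}^kN^{k-i}\bigl(B_3\wt T_{i-1}+B_4N^{i-1}\bigr)
-\sum_{i=1}^kN^{k-i}B_3T_1^{i-k-1}\wt T_k,\\
\bigl(I-A^k(A^k)^{\ep}\bigr)S_k\bigl(I-(A^k)^{\ep}A^k\bigr)=W\Delta_kW^T.
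\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{pow}, we have $W^TA^{k-i}=N^{k-i}W^T$ and
$A^{i-1}Y=V(\wt T_{i-1}-T_1^{i-k-1}\wt T_k)+WN^{i-1}$, which give the first
identity. The second follows from $I-A^k(A^k)^{\ep}=WW^T$ and
$I-(A^k)^{\ep}A^k=I-VV^T-VT_1^{-k}\wt T_kW^T=YW^T$.
\end{proof}

\begin{theorem}\label{uniq}
System \eqref{sys} has at most one solution.
\end{theorem}

\begin{proof}
Let $\wh X_1,\wh X_2$ be solutions and put $\wh P_i=\wh A\wh X_i$. By
\eqref{iter} and the third equation, $\wh X_i\wh P_j=\wh X_j$ for
$i,j\in\{1,2\}$, so $\wh P_i\wh P_j=\wh P_j$. Since both $\wh P_i$ are
symmetric, $\wh P_1=(\wh P_2\wh P_1)^T=\wh P_1\wh P_2=\wh P_2$. Therefore
$\wh X_1=\wh X_1\wh P_1=\wh X_1\wh P_2=\wh X_2$.
\end{proof}

We now come to the main theorem. For $k=m$, statement (i) says that
$\wh A^{\ep}$ exists, and the equivalence of (i)--(iii) is Theorem~3.3 of
\citet{SST}. The representation \eqref{form} is arbitrary, so (ii) may be
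required either for one such representation or for all of them.

\begin{theorem}\label{main}
Let $\wh A=A+\epsilon B\in\DR^{n\times n}$ and $k\ge\Ind(A)$. In the notation of
Section~2, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] system \eqref{sys} has a solution;
\item[\rm(ii)] $\sum_{i=1}^kN^{k-i}B_3T_1^{i-k-1}\wt T_k
=\sum_{i=1}^kN^{k-i}\bigl(B_3\wt T_{i-1}+B_4N^{i-1}\bigr)$;
\item[\rm(iii)] $\bigl(I-A^k(A^k)^{\ep}\bigr)S_k\bigl(I-(A^k)^{\ep}A^k\bigr)=O$;
\item[\rm(iv)] $\wh A^k$ has an inner inverse.
\end{enumerate}
In this case, the solution is
\begin{equation}\label{formula}
\wh X=\wh F(\wh F^T\wh A\wh F)^{-1}\wh F^T,\qquad\text{where }\wh F=\wh A^kV.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{dict}, each of (ii) and (iii) says that $\Delta_k=O$.

(i)$\Rightarrow$(iv): By \eqref{iter},
$\wh A^k=\wh X\wh A^{k+1}=\wh A^k(\wh X^{k+1}\wh A)\wh A^k$.

(iv)$\Rightarrow$(iii): If $\wh A^k=\wh A^k\wh H\wh A^k$, then \eqref{kill}
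gives
\[
\epsilon\Delta_k=W^T\wh A^kY=(W^T\wh A^k)\wh H(\wh A^kY)
=(\epsilon W^TS_k)\wh H(\epsilon S_kY)=O.
\]

(iii)$\Rightarrow$(i): The standard part of $\wh F$ is $VT_1^k$. Since
$W^TS_kY=O$, we have $S_kY=VT_1^kD$ for some real $D$, so
$\wh A^kY=\epsilon S_kY=\epsilon\wh FD$. Thus
$\wh A^k[\,V\ \ Y\,]=\wh F[\,I\ \ \epsilon D\,]$. With
$\wh G=[\,I\ \ \epsilon D\,][\,V\ \ Y\,]^{-1}$ and $\wh C=\wh G\wh AV$, we obtain
\begin{equation}\label{fact}
\wh A^k=\wh F\wh G,\qquad \wh A\wh F=\wh A^k\wh AV=\wh F\wh C.
\end{equation}
The matrix $\wh F^T\wh A\wh F=(\wh F^T\wh F)\wh C$ has the nonsingular standard
part $(T_1^k)^TT_1^{k+1}$, so it is invertible, as are its two factors. Hence
\eqref{formula} defines a matrix $\wh X$, and
\begin{equation}\label{proj}
\wh A\wh X=\wh F(\wh F^T\wh F)^{-1}\wh F^T,\qquad \wh X\wh A\wh F=\wh F.
\end{equation}
The first identity shows that $\wh A\wh X$ is symmetric and that
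$\wh A\wh X\wh F=\wh F$, whence $\wh A\wh X^2=\wh X$. The second, multiplied on
the right by $\wh G$, is $\wh X\wh A^{k+1}=\wh A^k$.
\end{proof}

\begin{remark}
The sums in Lemma~\ref{dict} serve only to match the wording of (ii). The
construction and its verification use neither these sums nor the infinitesimal
part of $\wh X$. They also avoid the intermediate theorems of the ring-theoretic
routes. The route through \citet{LCX} needs a perturbation lemma for reflexive
inverses, a characterization of core invertibility by Hermitian elements and
units, and the passage from $\wh A^m$ back to $\wh A$. The route through
\citet{ZT} needs the regularity criterion of \citet{HP}, the verification of a
perturbation formula for $(b,c)$-inverses, and the identification of the
$(\wh A^m,(\wh A^m)^T)$-inverse with the DCEPGI.
\end{remark}

\begin{example}\label{ex}
For $b\in\mathbb R$, let
\[
\wh A=\begin{bmatrix}2&2\\0&0\end{bmatrix}
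+\epsilon\begin{bmatrix}0&0\\1&b\end{bmatrix}.
\]
Take $k=m=1$ and $U=I$. Then $Y=[\,-1\ \ 1\,]^T$ and $\Delta_1=b-1$, so
$\wh A^{\ep}$ exists exactly when $b=1$. In that case
$\wh F=[\,2\ \ \epsilon\,]^T$, $\wh F^T\wh A\wh F=8+4\epsilon$, and
\[
\wh A^{\ep}=\frac12\begin{bmatrix}1&0\\0&0\end{bmatrix}
+\frac{\epsilon}{4}\begin{bmatrix}-1&1\\1&0\end{bmatrix}.
\]
Condition (ii) is printed in \citet[Theorem~3.3]{SST} with
$\sum_{i=0}^mT_1^iT_2N^{m-i}$ in place of $\wt T_m$. Here that would give $b=2$,
so the printed sum is a misprint. Their Section~2 and their proof use $\wt T_m$,
the upper right block of $U^TA^mU$, as we do.
\end{example}

\section{Dual core-EP decomposition}

In this section we apply Theorem~\ref{main} with $k$ equal to the dual index,
which may exceed $m$.

\begin{definition}[cf.\ \citealp{WJLW}]
The rank of $\wh M=M+\epsilon M_0$ is
\[
\rank(\wh M)=\rank\begin{bmatrix}M_0&M\\M&O\end{bmatrix}-\rank(M).
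\]
The dual index $\Ind(\wh A)$ is the least positive integer $k\ge m$ with
$\rank(\wh A^k)=\rank(A^k)$. With this convention, invertible dual matrices have
dual index one.
\end{definition}

\begin{lemma}\label{index}
For $k\ge m$, system \eqref{sys} is solvable if and only if
$\rank(\wh A^k)=\rank(A^k)$. This is always the case for $k=\max\{2m,1\}$.
\end{lemma}

\begin{proof}
Multiply each block of
$\left[\begin{smallmatrix}S_k&A^k\\A^k&O\end{smallmatrix}\right]$ by $U^T$ on
the left and by $[\,V\ \ Y\,]$ on the right. The result is
\[
\begin{bmatrix}
\ast&\ast&T_1^k&O\\ \ast&\Delta_k&O&O\\ T_1^k&O&O&O\\ O&O&O&O
\end{bmatrix},
\]
so $\rank(\wh A^k)=r+\rank(\Delta_k)$, and Theorem~\ref{main} gives the first
claim. For $k=2m$ we have $S_k=A^mS_m+S_mA^m$ and $W^TA^m=O$. Also $A^mY=O$,
since $\nl(A^k)=\nl(A^m)$. Thus $\Delta_{2m}=O$. If $m=0$, then $\Delta_1$ is
empty.
\end{proof}

The next result is Theorem~4.2 of \citet{SST}.

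\begin{theorem}[Dual core-EP decomposition]
Let $\wh A\in\DR^{n\times n}$ and $k=\Ind(\wh A)$. There is exactly one way to
write $\wh A=\wh A_1+\wh A_2$ with
\begin{enumerate}
\item[\rm(i)] $\Ind(\wh A_1)=1$;
\item[\rm(ii)] $\wh A_2^{\,k}=O$;
\item[\rm(iii)] $\wh A_1^T\wh A_2=\wh A_2\wh A_1=O$.
\end{enumerate}
It is given by $\wh A_1=\wh A\wh X\wh A$, with $\wh X$ as in \eqref{formula}.
\end{theorem}

\begin{proof}
By Lemma~\ref{index}, system \eqref{sys} is solvable, so \eqref{fact} and
\eqref{proj} hold. Thus $\wh P=\wh A\wh X$ is a symmetric idempotent with
$\wh P\wh F=\wh F$. Put $\wh A_1=\wh P\wh A$ and $\wh A_2=(I-\wh P)\wh A$. Then
$\wh A_1^T\wh A_2=O$ and $\wh A_2\wh F=(I-\wh P)\wh F\wh C=O$. Both $\wh A_1$
and $\wh X$ have $\wh F$ as a left factor, so $\wh A_2\wh A_1=\wh A_2\wh X=O$.
Hence $\wh A_2\wh A=\wh A_2^{\,2}$ and
\[
\wh A_2^{\,k}=\wh A_2\wh A^{k-1}=(I-\wh P)\wh F\wh G=O.
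\]
Furthermore, $\wh A_1\wh X=\wh P$, $\wh A_1\wh X^2=\wh X$ and, by \eqref{proj},
$\wh X\wh A_1^2=\wh X\wh A\wh A_1=\wh A_1$. So $\wh X$ solves \eqref{sys} for
$\wh A_1$ with exponent one. The last equation also shows that the standard part
of $\wh A_1$ has index at most one. Lemma~\ref{index} now gives
$\Ind(\wh A_1)=1$.

Conversely, let $\wh A=\wh A_1+\wh A_2$ satisfy (i)--(iii). By
Lemma~\ref{index}, system \eqref{sys} for $\wh A_1$ with exponent one has a
solution $\wh Z$. Since $\wh A_2\wh Z=\wh A_2\wh A_1\wh Z^2=O$, the matrix
$\wh A\wh Z=\wh A_1\wh Z$ is symmetric and $\wh A\wh Z^2=\wh Z$. From
\[
\wh Z\wh A\wh A_1=\wh Z\wh A_1^2=\wh A_1,\qquad
\wh A^k=\sum_{i=1}^k\wh A_1^{\,i}\wh A_2^{\,k-i},
\]
we get $\wh Z\wh A^{k+1}=\wh A^k$. Theorem~\ref{uniq} gives $\wh Z=\wh X$, so
$\wh P=\wh A_1\wh Z=\wh Z^T\wh A_1^T$. Therefore $\wh P\wh A_2=O$ and
$\wh P\wh A_1=\wh A_1\wh Z^2\wh A_1^2=\wh Z\wh A_1^2=\wh A_1$. Adding these
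gives $\wh A_1=\wh P\wh A$.
\end{proof}

Normalizing the columns of $\wh F$ leads to the triangular form of $\wh A$ and
to the canonical formula of \citet[Theorems~4.3, 4.4 and~4.7]{SST}. The change
of basis below is of the type used in their Theorem~4.1. We do not need the side
conditions listed there, which include $T_2K=O$ and fail in Example~\ref{ex}.

\begin{theorem}
Let $\wh A\in\DR^{n\times n}$, and set
\[
K=\sum_{j=0}^{m-1}N^jB_3T_1^{-j-1},\qquad
\wh U=U\begin{bmatrix}I&-\epsilon K^T\\ \epsilon K&I\end{bmatrix}.
\]
Then $\wh U^T\wh U=I$ and
\[
\wh U^T\wh A\wh U=\begin{bmatrix}\wh T_1&\wh T_2\\O&\wh N\end{bmatrix},
\]
where $\wh T_1=T_1+\epsilon(B_1+T_2K)$ is invertible and
$\wh N=N+\epsilon(B_4-KT_2)$ is nilpotent. If $\wh A^{\ep}$ exists, then
\[
\wh A^{\ep}=\wh U\begin{bmatrix}\wh T_1^{-1}&O\\O&O\end{bmatrix}\wh U^T
=U\begin{bmatrix}
T_1^{-1}-\epsilon T_1^{-1}(B_1+T_2K)T_1^{-1}&\epsilon T_1^{-1}K^T\\
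\epsilon KT_1^{-1}&O\end{bmatrix}U^T.
\]
\end{theorem}

\begin{proof}
Multiplying out gives $\wh U^T\wh U=I$ and
\[
\wh U^T\wh A\wh U=\begin{bmatrix}T_1&T_2\\O&N\end{bmatrix}
+\epsilon\begin{bmatrix}B_1+T_2K&B_2+K^TN-T_1K^T\\
B_3+NK-KT_1&B_4-KT_2\end{bmatrix}.
\]
The sum $KT_1-NK$ telescopes to $B_3$, so the lower left block vanishes. The
standard part of $\wh N^m$ is zero, so $\wh N^{2m}=O$.

Now take $k=m$, and let $\wh V=V+\epsilon WK$ be the first block column of
$\wh U$. By \eqref{pow}, $W^TS_mV=KT_1^m$, so
$\wh F=\wh V(T_1^m+\epsilon V^TS_mV)$. The right factor is invertible and
cancels in \eqref{formula}. If $\wh A^{\ep}$ exists, it therefore equals
$\wh V(\wh V^T\wh A\wh V)^{-1}\wh V^T=\wh V\wh T_1^{-1}\wh V^T$, which is the
stated formula.
\end{proof}

\section{Relations with other dual generalized inverses}

The dual Moore--Penrose inverse $\wh M^\dagger$ is the solution $\wh Z$ of
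$\wh M\wh Z\wh M=\wh M$ and $\wh Z\wh M\wh Z=\wh Z$ for which $\wh M\wh Z$ and
$\wh Z\wh M$ are symmetric. The dual Drazin inverse $\wh A^D$ is the solution of
$\wh A\wh Z=\wh Z\wh A$, $\wh Z\wh A\wh Z=\wh Z$ and
$\wh Z\wh A^{m+1}=\wh A^m$. As in any ring with involution, each is unique when
it exists. \citet{ZZ} showed that $\wh A^D$ exists if and only if
$(\wh A^m)^\dagger$ does. \citet[Theorem~4.6]{SST} proved the formula below
under the assumption that both $\wh A^{\ep}$ and $\wh A^D$ exist. The classical
full-rank formulas \citep{BG}, applied to \eqref{fact}, show that either
assumption suffices.

\begin{corollary}
Let $\wh A=A+\epsilon B\in\DR^{n\times n}$ and $m=\Ind(A)$. If one of
$\wh A^{\ep}$, $\wh A^D$ and $(\wh A^m)^\dagger$ exists, then all three exist,
and
\[
\wh A^{\ep}=\wh A^D\wh A^m(\wh A^m)^\dagger .
\]
\end{corollary}

\begin{proof}
Each of $(\wh A^D)^m$ and $(\wh A^m)^\dagger$, when it exists, is an inner
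inverse of $\wh A^m$. So in every case $\wh A^{\ep}$ exists by
Theorem~\ref{main}, and \eqref{fact} holds with $k=m$. Since $\wh F$ has a left
inverse, it can be cancelled in $\wh F\wh G\wh A=\wh A^{m+1}=\wh F\wh C\wh G$
and in $\wh F\wh G\wh F=\wh A^m\wh F=\wh F\wh C^m$. This gives
$\wh G\wh A=\wh C\wh G$ and $\wh G\wh F=\wh C^m$. Since $\wh GV=I$, the standard
part of $\wh G$ has full row rank, so $\wh G\wh G^T$ is invertible. Substitution
in the defining equations now shows that
\[
\wh A^D=\wh F\wh C^{-m-1}\wh G,\qquad
(\wh A^m)^\dagger=\wh G^T(\wh G\wh G^T)^{-1}(\wh F^T\wh F)^{-1}\wh F^T.
\]
Hence $\wh A^D\wh A^m(\wh A^m)^\dagger
=\wh F\wh C^{-1}(\wh F^T\wh F)^{-1}\wh F^T$, which is \eqref{formula}.
\end{proof}

\section{Conclusion}

The existence criterion for the DCEPGI of a square real dual matrix is necessary
because $\epsilon^2=0$. It is sufficient because it makes the columns of
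$\wh A^mV$ a basis of the range of $\wh A^m$. The same construction, taken at
the dual index, gives the dual core-EP decomposition. Two directions for further
work are:
\begin{itemize}
\item the numerical behaviour of \eqref{formula} when $T_1$ is ill conditioned;
\item the use of the same construction for weighted core-EP inverses of
rectangular dual matrices.
\end{itemize}

\end{document}
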